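# The Traveling Salesman Problem with Many Visits in Randomized Subexponential Time and Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the many-visits traveling salesman problem each of $n$ cities has to be visited a prescribed number of times. We give a randomized (Monte Carlo) algorithm that solves it exactly in time $2^{o(n)}+L^{O(1)}$ and space $L^{O(1)}$, where $L$ is the length of the input. Distances and numbers of visits are written in binary, and the distances may be arbitrary integers. The best earlier bounds known to us are $O^*(4^n)$ with exponential space and $O^*(7.88^n)$ with polynomial space. The result also improves the $O^*(4^n)$ polynomial-space bound for the ordinary traveling salesman problem. We use as a subroutine the counting algorithm behind the recent refutation of the Exponential Time Hypothesis, in the polynomial-space form proved by Gaspers.

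**Keywords:** Many-visits traveling salesman problem, subexponential algorithm, polynomial space, transportation problem, sparsification, sumset.

## 1. Introduction

An instance of the *many-visits TSP* consists of an $n\times n$ integer matrix $d_{ij}$ and positive integers $k_1,\dots,k_n$. A *tour* is a closed walk that passes exactly $k_i$ times through city $i$, for every $i$. A step from $i$ to $j$ costs $d_{ij}$, also when $i=j$, and a cheapest tour is sought. The tour is reported by giving the multiplicity of each arc. Neither symmetry nor the triangle inequality is assumed, and an arc can be forbidden by making it very expensive. We write $L$ for the binary length of the instance. The notation $O^*$ hides factors polynomial in $L$, and logarithms are binary.

Cosmadakis and Papadimitriou [CP] solved the problem with $2^{O(n\log n)}+O(n^3\log\sum k_i)$ operations. They split a tour into a small connected part, found by enumeration, and a remainder that solves a transportation problem. Berger, Kozma, Mnich and Vincze [BKMV] took the connected part to be a tree, and obtained time $O^*(5^n)$, or $O^*(16^{n+o(n)})$ in polynomial space. Kowalik, Li, Nadara, Smulewicz and Wahlström [KLNSW] lowered these bounds to $O^*(4^n)$ and $O^*(7.88^n)$. They also gave a randomized polynomial-space algorithm with running time $O^*(2^nW)$, where $W$ is the largest distance.

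For the ordinary TSP, in which every $k_i$ is 1, much has changed since preprints of OpenAI and Anthropic refuted the Exponential Time Hypothesis in October 2026 (see [Ga]). Hamiltonicity can be decided in time $2^{o(n)}$ [KKN, ALSX], and the TSP can be solved in polynomial space and time $2^{o(n)}W^{O(1)}$ [Ga]. Jabal Ameli, Mohrin, Nederlof and Wang [JMNW], and independently Wu, Reichman and Itty [WRI], removed the factor $W^{O(1)}$. Their algorithms are randomized and store lists of superpolynomial length. For arbitrary distances and polynomial space, the best bound we know of in the literature is still $O^*(4^n)$, by the method of Gurevich and Shelah [GS]. Lowering its base is mentioned as an open problem in [Ne].

We show that subexponential time and polynomial space can be attained together, for arbitrary distances and arbitrary numbers of visits.

**Theorem 1:** There is a randomized algorithm for the many-visits TSP that uses space $L^{O(1)}$ and time
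$$2^{O\left(n(\log\log n)^2/(\log n)^{1/48}\right)}+L^{O(1)}.$$
It always returns a tour, and this tour is optimal with probability at least $2/3$.

The proof relies on Theorem 27 of the preprint [Ga], which is restated in Subsection 3.1. For the ordinary TSP our time bound is weaker than those of [JMNW, WRI], so the gain over them is in space. For the many-visits problem we improve both time and space over the $O^*(4^n)$ algorithm, at the price of randomization.

The counting algorithm of [Ga] runs in time $2^{o(n)}$ on circuits whose size is only slightly more than linear in $n$. Three things keep a tour from fitting into such a circuit: there are $n^2$ arcs, their multiplicities are long numbers, and so are their costs. Our algorithm deals with them in this order.

1. Guess a nearly linear number of arcs that include all arcs of an optimal tour.
2. Guess the multiplicities of these arcs up to a small additive error.
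3. Minimize the cost over the tours that agree with the guesses, using only feasibility tests in which no long number appears.

To guess means to run through $2^{o(n)}$ possibilities, one at a time.

Step 1 adapts the sparsification method of [KKN, ALSX]. To reach the sparsity we need in polynomial space, we apply it to small subtrees, which can be recomputed whenever they are needed. Step 2 rests on a new approximation lemma for the transportation problem. Step 3 takes from [JMNW, WRI] the idea of representing many near-optimal solutions by the sum of a few, and of testing their costs modulo a small number. Those papers maintain a long list of sums while the costs are read bit by bit. We pursue a single optimum through a few rounds, whose number does not depend on the costs, and store one sum per round.

Section 2 treats steps 1 and 2, and Section 3 treats step 3. The parameters are fixed in Section 4.

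## 2. Generating Sparse Subproblems

### 2.1 A Reduction

A *multigraph* is an $n\times n$ matrix $x$ of nonnegative integers. Its cost is $d(x)=\sum d_{ij}x_{ij}$, and its *support* is the set of arcs $(i,j)$ with $x_{ij}>0$. Sets of arcs are identified with 0–1 matrices, and $\|\cdot\|$ denotes the sum of absolute values.

The *degree vector* $\deg x$ has $2n$ entries. The entry $i^+$ is the $i$-th row sum, and the entry $j^-$ is the $j$-th column sum. Let $\kappa(i^+)=\kappa(i^-)=k_i$. By Euler's theorem, tours correspond to the connected multigraphs with degree vector $\kappa$. Here and below, connectivity ignores directions.

We first remove ties. Put $B=\sum k_i+20n^2$ and replace $d_{ij}$ by $B^{n^2}d_{ij}+B^{(i-1)n+j-1}$. Among multigraphs with fewer than $B$ arcs, this preserves strict inequalities between costs and makes all costs distinct. The input length stays polynomial in $L$.

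An *out-tree* is a tree with at least one arc, directed away from a root; it need not span all cities. It is *tight* if no out-tree with the same degree vector is cheaper. A multigraph is *extreme* if no multigraph with the same degree vector is cheaper. Finding an extreme multigraph with given degrees is a transportation problem, and takes polynomial time [EK].

Let $x^*$ be the optimal tour. Being strongly connected, it contains a spanning out-tree $T$. Put $y=x^*-T$. This is the decomposition used in [BKMV].

**Theorem 2:** Let $q$ be an integer with $2\le q\le n^{1/12}$. In deterministic time $O^*(2^{O(n\log q/q)})$ and polynomial space one can list triples $(C,C',a)$ with the following properties. In each triple, $C$ is a set of $O(nq^3)$ arcs, $C'$ is a set of $O(nq^2)$ arcs, and $a$ is a multigraph with support in $C'$. For at least one triple,
$$T\subseteq C,\qquad \operatorname{supp}y\subseteq C',\qquad 0\le y_e-a_e\le 2q^{2q}\ \text{ for every arc } e.$$

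The proof occupies the rest of this section. It starts from three consequences of optimality.

**Lemma 1:**

(a) Every subtree of $T$ with at least one arc is tight.

(b) Every multigraph $M\le y$ is extreme.

(c) The support of $y$ has fewer than $2n$ arcs.

**Proof:** (a) Suppose $P'$ is a cheaper out-tree with the degree vector of a subtree $P$. Then $P'$ has the same vertices as $P$, so $T-P+P'$ is connected and $x^*-P+P'$ is a cheaper tour.

(b) Suppose $M'$ is cheaper than $M$ and has the same degrees. Then $x^*-M+M'$ contains $T$, and so it is a cheaper tour.

(c) Otherwise the bipartite graph with edges $i^+j^-$, for $y_{ij}>0$, contains a cycle. Adding $+1$ and $-1$ alternately around it, in the two possible ways, gives two other multigraphs with the degrees of $y$. Their costs average to $d(y)$ and differ from it. One of them is therefore cheaper, contrary to (b). ∎

Our counts use two standard facts. There are $\binom{r+s}{s}$ nonnegative integer vectors of length $r$ and norm at most $s$, and $\binom rs\le(3r/s)^s$.

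### 2.2 Candidate arcs

Put $h=\lceil n/q\rceil$, $m=\lceil n/q^2\rceil$ and $D=200q^4$. Let $\mathcal M$ consist of all sets of at most $m$ arcs that are extreme, or are contained in a tight out-tree with at most $h$ arcs. We bound this family by the rank method of [BCKN]. The algorithm itself does no linear algebra.

**Lemma 2:** We have $|\mathcal M|<D^m$. Moreover, $\mathcal M$ can be listed without repetition in time $O^*(2^{O(n\log q/q)})$ and polynomial space.

**Proof:** Sets of at most $m$ arcs have at most $\binom{n+m}{m}^2\le(6q^2)^{2m}$ degree vectors. Each degree vector belongs to at most one extreme set.

Fix a nonzero such vector. Let $U$ be the set of cities that it touches, so that $|U|\le 2m$, and fix $u_0\in U$. Let $M_1,\dots,M_r$, in order of increasing cost, be the sets with this degree vector that lie in tight out-trees. Choose a tight out-tree $P_i\supseteq M_i$ for each $i$.

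Consider the multigraph $G_{ij}=P_i-M_i+M_j$ on the vertices of $P_i$. It has the degree vector of $P_i$, so it is an out-tree if it is connected. Since $P_i$ is tight, $G_{ij}$ is disconnected for $j<i$. Of course $G_{ii}$ is connected.

For $u_0\in X\subseteq U$ define two numbers in $\{0,1\}$:

- $\alpha_i(X)=1$ if and only if no component of $P_i-M_i$ meets both $X$ and $U\setminus X$;
- $\beta_j(X)=1$ if and only if no arc of $M_j$ joins $X$ and $U\setminus X$.

Both equal 1 exactly when $X$ is the intersection of $U$ with a union of components of $G_{ij}$. Every component of $P_i-M_i$ meets $U$, and hence so does every component of $G_{ij}$. If $G_{ij}$ has $c$ components, it follows that
$$\sum_X\alpha_i(X)\beta_j(X)=2^{c-1}.$$
Modulo 2, these sums form a triangular $r\times r$ matrix with unit diagonal. Its rank is at most the number of sets $X$, so $r\le4^m$. Thus $|\mathcal M|\le(1+4^m)(6q^2)^{2m}<D^m$.

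To list $\mathcal M$, run through the $2^{O(n\log q/q)}$ degree vectors of multigraphs with at most $h$ arcs. For each vector, compute the extreme multigraph, and output it if it is a set of at most $m$ arcs. Also compute the tight out-tree, if one exists, and output its subsets of at most $m$ arcs. There are at most $2^h$ of these.

The tight out-tree is found in time $O^*(2^{O(h)})$ and polynomial space by divide and conquer, as in [BKMV]. Indeed, an out-tree with $l\ge2$ arcs is the union of two out-trees that share exactly one vertex and have at most $2l/3$ arcs each. We try the $2^{O(l)}$ corresponding ways of splitting the degree vector, and recurse.

Finally, before a set is output, we rerun the listing from its beginning to see whether the set has already occurred. This at most squares the running time. ∎

For a set $S$ of arcs, let $\nu(S)$ be the number of members of $\mathcal M$ that contain $S$. For $S\in\mathcal M$ define
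$$C(S)=\{e:\ \nu(S\cup\{e\})>\nu(S)/D\}.$$
This set can be computed within the bounds of Lemma 2. The next lemma is a form of the container argument of [KKN, ALSX].

**Lemma 3:** For every $S\in\mathcal M$ we have $|C(S)|\le mD=O(nq^2)$. If $H$ is a set of arcs all of whose subsets of size at most $m$ belong to $\mathcal M$, then $H\subseteq C(S)$ for some $S\in\mathcal M$.

**Proof:** The first claim follows from $\sum_e\nu(S\cup\{e\})\le m\,\nu(S)$ and $\nu(S)\ge1$.

For the second, start with $S=\emptyset$. As long as $H\not\subseteq C(S)$, add to $S$ an arc of $H\setminus C(S)$. This arc is new, because $S\subseteq C(S)$, and adding it divides $\nu(S)$ by at least $D$. If $S$ reached size $m$, we would have $1\le\nu(S)\le|\mathcal M|/D^m<1$. So the process stops earlier. ∎

### 2.3 Approximate multiplicities

The multigraph $y$ is determined by its degree vector $\kappa-\deg T$, but this vector can take exponentially many values. We show that, after scaling, $y$ is close to an extreme multigraph whose degrees are known almost everywhere.

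**Lemma 4:** There are a number $K\in\{1,q^2,q^4,\dots,q^{2q-2}\}$ and an extreme multigraph $v$ with fewer than $B$ arcs such that:

(i) $\|y-Kv\|\le20nqK$;

(ii) the vector $\eta=\deg v-\lfloor\kappa/K\rfloor$ has at most $48n/q$ nonzero entries, and $\|\eta\|\le40nq$.

**Proof:** We round $y$ down and then repair its degrees by a flow. A few nodes, called hubs, are exempt from repair, and this keeps the paths of the flow short.

*Rounding.* The $q$ intervals $[K,Kq^2)$ are disjoint. By Lemma 1(c), one of them contains at most $2n/q$ entries of $y$. Fix this $K$ and put $u=\lfloor y/K\rfloor$, entry by entry. Then at most $2n/q$ entries of $u$ lie in $[1,q^2)$, and $\|y-Ku\|\le2nK$. The deficit $\xi=\lfloor\kappa/K\rfloor-\deg u$ is nonnegative, and
$$\|\xi\|\le\bigl(2\|T\|+2\|y-Ku\|\bigr)/K\le6n.$$

*The network.* Since $y$ is extreme, duality for the transportation problem gives integers $\pi(i^+),\pi(j^-)$ such that
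$$c_{ij}=d_{ij}-\pi(i^+)-\pi(j^-)\ge0,$$
with equality whenever $y_{ij}>0$. Form an uncapacitated network on the $2n$ nodes $i^+,j^-$. It has an arc $i^+\to j^-$ of cost $c_{ij}$ for all $i,j$, and an arc $j^-\to i^+$ of cost 0 whenever $u_{ij}>0$. Define the *length* of an arc to be its cost plus $1/(12n^2)$. Distances below refer to these positive lengths.

*The hubs.* Choose each node independently with probability $1/q$. The set $R$ of hubs consists of the chosen nodes together with $1^+$ and $1^-$.

For a node $s$, let $r^+(s)$ be the distance from $s$ to $R$. Let $b^+(s)$ be the number of nodes at distance less than $r^+(s)$ from $s$. Define $r^-(s)$ and $b^-(s)$ in the same way, using distances *to* $s$. All four quantities vanish at hubs.

If the nodes are sorted by distance from $s$, those counted by $b^+(s)$ precede every chosen node. Hence $b^+(s)$ has expectation less than $q$, and so does $b^-(s)$. (This is the usual sampling argument for distance oracles [TZ].) Consequently
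$$\Phi=\sum_i\xi(i^+)\,b^+(i^+)+\sum_j\xi(j^-)\,b^-(j^-)$$
has expectation at most $6nq$. Two applications of Markov's inequality show that $R$ can be fixed with
$$|R|\le6n/q+2,\qquad\Phi\le18nq.$$

*The flow.* Call a nonnegative integer flow a *repair* if it has net outflow $\xi(i^+)$ at each $i^+\notin R$ and net inflow $\xi(j^-)$ at each $j^-\notin R$. Nothing is required at hubs. Repairs exist, since we may use the arcs $i^+\to1^-$ and $1^+\to j^-$.

Any repair decomposes into unit flows along cycles and simple paths, where each path leads from a node of positive net outflow to a node of positive net inflow. Cycles, and paths between two hubs, can be deleted without raising the cost. At most $\|\xi\|$ paths then remain, so some repair of minimum cost has norm less than $12n^2$. Since costs are integers, a repair $f$ of minimum total length therefore also has minimum cost.

We claim that $\|f\|\le\Phi$. The decomposition of $f$ has no cycles, because lengths are positive. Consider one of its paths, from $s$ to $s'$. Its length is at most $r^+(s)+r^-(s')$. Otherwise we could replace it by a shortest path from $s$ to $R$ and a shortest path from $R$ to $s'$, and obtain a shorter repair.

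Now classify the nodes of the path by the length $\theta$ of the part of the path that precedes them. Those with $\theta<r^+(s)$ are counted by $b^+(s)$. Those with $\theta>r^+(s)$ are counted by $b^-(s')$. At most one has $\theta=r^+(s)$. So the path has at most $b^+(s)+b^-(s')$ arcs.

Exactly $\xi(i^+)$ paths start at each non-hub $i^+$, and exactly $\xi(j^-)$ end at each non-hub $j^-$. All other endpoints are hubs. Summing over the paths proves the claim.

*The multigraph.* Put
$$g_{ij}=f(i^+,j^-)-f(j^-,i^+),\qquad v_{ij}=\max(0,\,u_{ij}+g_{ij}).$$
Then $\|v-u\|\le\|g\|\le18nq$. This gives (i), the bound $\|v\|<B$, and $\|\eta\|\le6n+36nq\le40nq$.

The degree vector of $u+g$ equals $\lfloor\kappa/K\rfloor$ outside $R$. If $u_{ij}+g_{ij}<0$, then the arc $j^-\to i^+$ exists, so either $1\le u_{ij}<q^2$ or $|g_{ij}|>q^2$. There are at most $2n/q+18n/q$ such pairs $(i,j)$, and each affects two degrees. Hence $\eta$ has at most $|R|+40n/q\le48n/q$ nonzero entries. This proves (ii).

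It remains to see that $v$ is extreme. The residual network of $f$ has no cycle of negative cost. So there are potentials $\phi$ such that every arc $s\to s'$ of the network satisfies
$$\operatorname{cost}(s,s')+\phi(s)-\phi(s')\ge0,$$
with equality if the arc carries flow. Thus $c'_{ij}=c_{ij}+\phi(i^+)-\phi(j^-)$ is nonnegative, and it is zero if $f(i^+,j^-)>0$. It is also zero if $u_{ij}>0$, because then $i^+$ and $j^-$ are joined in both directions by arcs of cost 0. Hence $c'$ vanishes on the support of $v$. Since $c'$ differs from $d$ only by row and column constants, $v$ is extreme. ∎

**Proof of Theorem 2:** Put $Q=q^{2q}$. The triples are generated as follows.

1. For all $S_0,S_1,\dots,S_{2q}\in\mathcal M$, put $C=C(S_1)\cup\dots\cup C(S_{2q})$ and $C'=C(S_0)$, and perform step 2.
2. For every $K$ and $\eta$ within the bounds of Lemma 4, find an extreme multigraph $v$ with degree vector $\lfloor\kappa/K\rfloor+\eta$. If there is one, perform step 3.
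3. For every $\zeta\in\mathbb Z^{C'}$ with $\|\zeta\|\le20n/q$, output $(C,C',a)$. Here $a_e=\max(0,\,Kv_e+Q\zeta_e-Q)$ for $e\in C'$, and $a_e=0$ otherwise.

Step 1 has at most $D^{m(2q+1)}$ choices. A vector $\eta$ is given by $O(n/q)$ positions out of $2n$, their signs, and absolute values with sum $O(nq)$. A vector $\zeta$ has length $O(nq^2)$ and norm $O(n/q)$. So each step has $2^{O(n\log q/q)}$ choices. Only the current choices are stored, and Lemmas 2 and 3 give the stated time, space and sizes.

A depth-first walk around $T$ has $2n-2$ steps. Cut it into at most $2q$ stretches of at most $h$ steps each. The arcs of each stretch form a subtree, which is tight by Lemma 1(a). Lemma 3 applies to each of these subtrees. By Lemma 1(b), it also applies to the support of $y$. Some choice in step 1 therefore gives $T\subseteq C$ and $\operatorname{supp}y\subseteq C'$.

Since there are no ties, some choice in step 2 produces the $K$ and $v$ of Lemma 4. For $e\in C'$, let $\zeta_e$ be $(y_e-Kv_e)/Q$ rounded toward zero. Then $\|\zeta\|\le20nqK/Q\le20n/q$, so this $\zeta$ is tried in step 3. From $|y_e-Kv_e-Q\zeta_e|<Q$ and $y_e\ge0$ we get $0\le y_e-a_e\le2Q$. ∎

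## 3. Optimizing in Polynomial Space

### 3.1 Preliminaries

Circuits are Boolean and have fan-in two. Their size counts inputs as well as gates. We need three results from the literature.

**Counting** [Ga, Theorem 27]. Suppose we are given functions of Boolean variables with values in a commutative ring, whose arities are at most $b$ and add up to $\Lambda$. The sum of their product over all assignments can be computed deterministically with $2^{O(\Lambda/\sqrt{\log(2+\Lambda/b)})}$ operations, in polynomial space.

We use the ring $\mathbb Z/2\mathbb Z$, with a variable for each input and gate of a circuit, a consistency test for each gate, and a test of the output. Thus the *parity* of the number of inputs accepted by a circuit of size $s$ can be found in time $2^{O(s/\sqrt{\log s})}$ and polynomial space.

**Hashing** ([IKOS], in the form quoted in [JMNW, Lemma 2.8]). In polynomial time one can draw a random circuit of size $O(l)$ that computes a function $\chi:\{0,1\}^l\to\{0,1\}^{l+2}$ whose values are uniform and pairwise independent. We write $\chi_j$ for the first $j$ bits of $\chi$.

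**Shortening weights** [FT]. Given $w\in\mathbb Z^N$ and an integer $M\ge2$, one can find in polynomial time a vector $w'\in\mathbb Z^N$ with entries of $O(N^3+N^2\log M)$ bits, such that $w\cdot z$ and $w'\cdot z$ have the same sign for every integer vector $z$ with $\|z\|<M$.

A *system* is a circuit together with some *connectivity conditions*. Each condition is a graph whose edges are labeled by wires of the circuit. It requires that the edges whose wires carry 1 form a connected spanning subgraph. A *solution* is an accepted input that meets all the conditions. The *size* of a system is the size of its circuit plus the total number of vertices and edges in its conditions. A system with a distinguished sequence of wires *describes* the set of strings that its solutions place on these wires.

**Theorem 3:** Let $F\subseteq\{0,1\}^N$ be described by a given system of size $s\ge N$. Let $w\in\mathbb Z^N$, and let $t$ be an integer with $2\le t\le N^{1/3}$. There is a randomized polynomial-space algorithm that returns either a member of $F$ or nothing, in time
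$$2^{O\left(N\log t/t\;+\;t^5s/\sqrt{\log s}\right)}$$
times a polynomial in the length of $w$. If $F\ne\emptyset$, then with probability at least $2/3$ it returns a member minimizing $w(x)=\sum w_ix_i$.

The first two lemmas provide the tests that the algorithm makes. The first combines isolation [VV] with the cut-and-count method [CNP+], which was applied to the many-visits TSP in [KLNSW].

**Lemma 5:** Whether a system of size $s$ has a solution can be tested in time $2^{O(s/\sqrt{\log s})}$ and polynomial space. A positive answer is always correct, and a solvable system receives one with probability at least $1/8$.

**Proof:** Draw a hash function $\chi$ on the $l$ inputs. For each $j\le l+2$, modify the circuit as follows. First require that $\chi_j$ vanish. Then, in each connectivity condition, put one vertex on side 0 and give every other vertex a new input that names its side, 0 or 1. Require that every edge whose wire carries 1 have both ends on the same side. The new circuit has size $O(s)$.

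Take an input of the old circuit that is accepted and has $\chi_j=0$. If its subgraphs have $c_1,c_2,\dots$ components, it has $\prod2^{c_i-1}$ accepted extensions. So the number of inputs accepted by the new circuit has the parity of the number of solutions with $\chi_j=0$. We answer yes if this parity is odd for some $j$.

If there are $M\ge1$ solutions and $2M\le2^j<4M$, then exactly one of them has $\chi_j=0$ with probability at least $M2^{-j}(1-M2^{-j})\ge1/8$. ∎

Repeating the test $O(\mu)$ times lowers its error probability to $2^{-\mu}$. With correct answers, a described set of $l$-bit strings can be listed by depth-first search over prefixes. This takes $O(l)$ tests per member and polynomial space.

**Lemma 6:** A congruence $\sum_{i=1}^Nc_ix_i\equiv\rho\pmod P$ in bits $x_i$, with $P\le3N^2$, can be tested by a circuit of size $O(N)$. The circuit can be built in polynomial time.

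**Proof:** Reduce the $c_i$ modulo $P$ and write them in base $\lceil\sqrt N\rceil$, with $O(1)$ digits each. For every digit position and digit value, count the ones among the $x_i$ whose coefficient has that value in that position. Counting takes linear size, and each $x_i$ enters $O(1)$ counts. The congruence can now be evaluated from $O(\sqrt N)$ numbers of $O(\log N)$ bits, using $O(\sqrt N\log^2N)$ further gates. ∎

### 3.2 A Counting Problem

Put $p=t^2$. For a set $A$ of vectors, let $pA$ be the set of sums of $p$ members of $A$, repetitions allowed.

Replace $w_i$ by $(p+1)^Nw_i+(p+1)^{i-1}$, and then shorten the weights with $M=pN+1$. Strict inequalities between weights of vectors in $\{0,\dots,p\}^N$ are preserved. Now all these vectors have different weights, and $\log\|w\|\le N^{O(1)}$. Assume that $F\ne\emptyset$, and let $\hat x$ be its lightest member.

**Lemma 7:** Let $\hat x\in A\subseteq F$, and let $Z=\{z\in pA:\ w(z)\le\theta\}$ for some $\theta$. Then at least $|Z|^{1-1/p}$ members of $Z$ belong to $\hat x+(p-1)A$.

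For $Z=pA$ this is an inequality of Gyarmati, Matolcsi and Ruzsa [GMR], which is used in [JMNW]. Their lexicographic argument survives the weight threshold because $\hat x$ is optimal.

**Proof:** Order $A$ arbitrarily. Represent each $z\in Z$ by the lexicographically first tuple in $A^p$ with sum $z$. Let $\mathcal R$ be the set of these tuples, and let $\mathcal R_i$ be the set obtained from $\mathcal R$ by deleting position $i$.

Each member of $\mathcal R_i$ is the lexicographically first $(p-1)$-tuple with its sum. Otherwise, reinserting the deleted entry into an earlier tuple would give an earlier representation of $z$. Hence different members of $\mathcal R_i$ have different sums.

Adding $\hat x$ to such a sum gives a member of $Z$, since $\hat x$ is no heavier than the deleted entry. So the set $Z'=Z\cap(\hat x+(p-1)A)$ has at least $|\mathcal R_i|$ members, for every $i$. The Loomis–Whitney inequality [LW] now yields
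$$|Z|^{p-1}=|\mathcal R|^{p-1}\le\prod_{i=1}^p|\mathcal R_i|\le|Z'|^p.$$
∎

### 3.3 Shrinking the set of sums

Put $G=(p+1)^{\lceil N/t\rceil}$ and $P=(2p+1)N$. Members of $pF$ are encoded by $l=N\lceil\log(p+1)\rceil$ bits. A *round* transforms a set $A\subseteq F$ into a subset $A'$ as follows.

1. Draw a hash function $\chi$ on $l$ bits and a uniform $j\in\{1,\dots,l+1\}$. List the members of $pA$ on which $\chi_j$ vanishes, remembering only the lightest, $z$. Give up if there are none, or as soon as more than $2G$ have appeared.
2. Draw $\lambda$ uniformly from the powers of two in $[1,\|w\|]$, and draw $\rho$ uniformly modulo $P$. Put $\tilde w_i=\lfloor w_i/\lambda\rfloor$.
3. Let $A'=\{x\in A:\ z-x\in(p-1)F\ \text{ and }\ \tilde w(x)\equiv\rho\pmod P\}$.

The sets $A$ and $A'$ are kept only as systems that describe them. We measure progress by the number of sums, $|pA|$.

**Lemma 8:** Suppose that $\hat x\in A$ and that all tests are answered correctly. With probability at least $(p+1)^{-N/p}N^{-O(1)}$, the round is completed and
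$$\hat x\in A',\qquad|pA'|\le\lceil|pA|/G\rceil.$$

**Proof:** Let $Z$ consist of the $\lceil|pA|/G\rceil$ lightest members of $pA$. With probability $1/(l+1)$ the number $j$ satisfies $2|Z|\le2^j<4|Z|$. Assume that it does.

Fix $z_0\in Z$ and condition on $\chi_j(z_0)=0$. The expected number of other zeros of $\chi_j$ is at most $1/2$ in $Z$, and at most $G/2$ in $pA$. By Markov's inequality, with probability at least $1-\frac12-\frac14$ there is no other zero in $Z$ and there are fewer than $2G$ other zeros in $pA$. In that event step 1 selects $z_0$.

So each member of $Z$ is selected with probability at least $1/(16|Z|)$. By Lemma 7, with probability at least $|Z|^{-1/p}/16\ge(p+1)^{-N/p}/16$ we have
$$z\in Z\quad\text{and}\quad z-\hat x\in(p-1)A.$$

Assume this too, and let $\sigma=w(z)-p\,w(\hat x)$. Then $0\le\sigma\le p\|w\|$. Let $\lambda$ be the least of $1,2,4,\dots$ with $\sigma<2pN\lambda$. Either $\lambda=1$ or $\sigma\ge pN\lambda$. In both cases
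$$\lambda\le\|w\|\quad\text{and}\quad N(\lambda-1)\le\sigma/p.$$
With probability $N^{-O(1)}$, step 2 draws this $\lambda$ together with $\rho\equiv\tilde w(\hat x)\pmod P$. Then $\hat x\in A'$.

Now let $x\in A'$. Since $z-x$ is a sum of $p-1$ members of $F$, none of them lighter than $\hat x$, we have
$$0\le w(x)-w(\hat x)\le\sigma.$$
On 0–1 vectors, the function $w-\lambda\tilde w$ takes values in $[0,N(\lambda-1)]$. Therefore $|\tilde w(x)-\tilde w(\hat x)|<2pN+N=P$. The congruence then forces $\tilde w(x)=\tilde w(\hat x)$, which improves the estimate to
$$w(x)-w(\hat x)\le N(\lambda-1)\le\sigma/p.$$
Every member of $pA'$ thus has weight at most $p\,w(\hat x)+\sigma=w(z)$. It also lies in $pA$, and $z\in Z$. Hence $pA'\subseteq Z$. ∎

**Proof of Theorem 3:** A *trial* starts from $A=F$, performs $t$ rounds, and searches for one member of the final set. The member is accepted only when a test confirms it with all its bits fixed, so it always belongs to $F$.

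Initially $|pF|\le(p+1)^N\le G^t$. If every round has the outcome described in Lemma 8, then after $i$ rounds we have $\hat x\in A$ and $|pA|\le G^{t-i}$. At the end $|pA|=1$, and so $A=\{\hat x\}$. With correct tests, a trial therefore finds $\hat x$ with probability at least
$$(p+1)^{-tN/p}N^{-O(t)}=2^{-O(N\log t/t)}.$$
Here we used $p=t^2$ and $t\le N^{1/3}$.

A round adds to the system for $A$ another $p-1$ copies of the system for $F$. It also adds $O(pN)$ gates that check the sum $z$ and, by Lemma 6, the congruence. Thus $A$ always has a system of size $O(t^3s)$. The system for the zeros of $\chi_j$ in $pA$ consists of $p$ copies of this one, adders, and the hash circuit. Its size is $O(t^5s)$. By Lemma 5, each test takes time $2^{O(t^5s/\sqrt{\log s})}$ and polynomial space.

With correct answers a trial makes $O(tGl)$ tests, and we abandon any trial that exceeds this bound. Each test is repeated polynomially often with fresh randomness, so that, whatever the other random choices, all answers in a trial are correct with probability at least $1/2$.

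Finally, we run $2^{O(N\log t/t)}$ independent trials in the same space and keep the lightest result. ∎

## 4. Analysis of efficiency

We can now prove Theorem 1. For $n<2^{12}$ the algorithm of [CP] takes polynomial time, so assume that $n\ge2^{12}$. Put
$$q=\max\bigl(2,\lfloor(\log n)^{1/48}\rfloor\bigr),\qquad t=q^4.$$
Then $q\le n^{1/12}$, and we list the triples of Theorem 2.

For a triple $(C,C',a)$, introduce a bit $\tau_e$ for each $e\in C$. For each $e\in C'$, introduce a nonnegative integer $\delta_e$ of $b=\lceil\log(2q^{2q}+1)\rceil$ bits. Extend $\tau$ and $\delta$ by zero to all arcs. Let $F$ be the set of assignments for which
$$x=a+\tau+\delta$$
is a tour. The cost of $x$ is the constant $d(a)$ plus a linear function of the bits. There are $|C|+b|C'|=O(nq^3\log q)$ bits. By adding bits that are forced to be zero, we may assume that their number is $N=\Theta(nq^3\log q)$ and that $N\ge n$. In particular $t\le N^{1/3}$.

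The set $F$ is described by a system of size $O(N)$. Each $\tau_e$ and each $\delta_e$ occurs in two of the equations
$$\deg(\tau+\delta)=\kappa-\deg a.$$
A balanced tree of adders sums $r$ numbers of $b'$ bits with $O(rb')$ gates. In each equation we use one such tree for the $\tau_e$ and another for the $\delta_e$, and add the two results. The right-hand sides are constants, and if one of them is out of range we discard the triple. A single connectivity condition completes the system: an arc $e\in C\cup C'$ is present if $a_e>0$ or one of its bits is 1.

We apply Theorem 3 to each triple and return the cheapest tour seen. As a default we start with a Hamiltonian cycle together with $k_i-1$ loops at each city $i$. For the triple promised by Theorem 2, the assignment $\tau=T$, $\delta=y-a$ belongs to $F$ and yields $x^*$. An optimal tour is therefore returned with probability at least $2/3$.

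The triples are processed one at a time, so the space is $L^{O(1)}$. The time is $2^EL^{O(1)}$, where
$$E=O\left(\frac{n\log q}{q}+\frac{N\log t}{t}+\frac{t^5N}{\sqrt{\log n}}\right)=O\left(\frac{n\log^2q}{q}+\frac{nq^{23}\log q}{\sqrt{\log n}}\right).$$
Since $q^{24}=O(\sqrt{\log n})$, we get
$$E=O\bigl(n(\log\log n)^2/(\log n)^{1/48}\bigr).$$
The inequality $2^EL^c\le2^{2E}+L^{2c}$ gives the additive form stated in Theorem 1. ∎

## 5. Discussion

The result is asymptotic. The function $(\log n)^{1/48}$ grows far too slowly for the algorithm to compete on the small numbers of cities that motivated [CP]. We have not tried to optimize the exponent $1/48$. Most of the loss comes from the $O(t^5)$ copies of the original system that enter a single test.

The reduction of Section 2 is deterministic and does not use the counting theorem. The random hubs of Lemma 4 occur only in an existence proof. Section 3 does use randomness in the algorithm, most importantly to select a light sum that can be decomposed with the optimum as one of its terms. Repetition makes the error probability exponentially small, but we do not know whether the time and space bounds of Theorem 1 can be attained together deterministically.
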